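# Sharp Worst-Case Rates of Exact Minimization on Conjugate Gradient Subspaces for Ill-Conditioned Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huo, Yang, Wang and Yao proposed a conjugate gradient algorithm that minimizes a model of the objective on the subspace $\mathrm{Span}\{g_{k+1},s_k,y_k^*\}$. We determine what this subspace delivers when the model is perfect, that is, when the objective itself is minimized. For smooth strongly convex functions with condition number $\kappa\ge28$, the worst-case convergence factor is exactly $\rho_*^2=1-6/\kappa+O(\kappa^{-2})$, where $\rho_*$ is the positive root of an explicit quintic. A function of three variables attains it. For exact minimization over any fixed numbers $p\ge1$ of recent gradients and $r\ge0$ of recent steps, the factor is $1-(2p+2+o(1))/\kappa$ as $\kappa\to\infty$. In this limit, the subspace above is $3/2$ times as fast as those of SMCG_Conic and SMCG_NLS, which are no faster than steepest descent.

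**Keywords:** conjugate gradient method; subspace minimization; worst-case rate; lower bound

## 1. Introduction

Subspace minimization conjugate gradient (SMCG) methods solve
$$\min_{x\in\mathbb R^n}f(x)$$
by minimizing a model of $f$ on a small subspace at each iteration. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Yuan and Stoer [1] used the plane $\mathrm{Span}\{g_{k+1},s_k\}$, on which Li et al. [2] later built SMCG_Conic. Yang et al. [3] added the older step $s_{k-1}$, and SMCG_NLS [4] uses the same subspace. Andrei [5] added $y_k$ instead, and Yao et al. [6] added $g_k$. Huo et al. [7] added $y_k^*=g_{k+1}-\frac{\|g_{k+1}\|}{\|g_k\|}g_k$. They proved $\liminf\|g_k\|=0$ for the resulting algorithm TSCG, compared it numerically with SMCG_Conic and SMCG_NLS, and left better estimates of the Hessian terms for future work. This raises two questions. How fast does such a method become if its model is made perfect? Is $y_k^*$ then a better third direction than $s_{k-1}$?

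A perfect model means exact minimization on the subspace, as in the memory gradient methods [8,9]. For smooth strongly convex functions with condition number $\kappa$, de Klerk et al. [10] proved that steepest descent with exact line search has worst-case factor $\big(\frac{\kappa-1}{\kappa+1}\big)^2\approx1-4/\kappa$. This bound passes to every subspace containing the gradient, and we know of no better asymptotic upper bound for the subspaces above. Drori and Taylor [11] analyzed unlimited memory, and Das Gupta et al. [12] analyzed the PRP and FR methods.

The closest work is that of Kuruzov et al. [13]. For large $\kappa$, they proved the lower bound $(1-\max\{8,m+2\}/\kappa)^2$ for a window of $m$ gradients and steps. For the plane and $\kappa\ge12$ they proved $(1-3/\kappa)^2$, using a trajectory that also works for the subspace of [7]. The coefficient of $1/\kappa$ was therefore known to lie between 4 and 6 for the plane and for the subspace of [7], and between 4 and 16 for that of SMCG_NLS.

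This paper closes these gaps. For the subspace of [7] and $\kappa\ge28$, Theorem 1 shows that the factor equals $\rho_*^2$, where $\rho_*$ is the unique positive root of
$$\rho^5+2\kappa\rho^4+(\kappa^2+\kappa+1)\rho^3+(3\kappa-1)\rho^2+\kappa\rho=(\kappa-1)^2.\tag{1}$$
Theorem 2 shows that, with $p$ gradients and any fixed number of steps, the coefficient tends to $2p+2$ as $\kappa\to\infty$. It is thus 6 for the subspace of [7] and 4 for both competitors. These results concern exact minimization. They do not bound TSCG with its inexact model and line search.

Several ideas are borrowed. Replacing exact minimization by orthogonality relations follows [10,11]. Cyclic trajectories, homogeneous function values and a large orthogonal initial segment appear in [13]. Our main upper bound uses a noncausal Zames–Falb multiplier [14,15]. Pokutta and Stellato [16] matched related certificates with self-similar trajectories to find the exact rate of Nesterov's method.

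Section 2 fixes the setting and Section 3 constructs the examples. Section 4 proves the upper bounds and the two theorems. Section 5 evaluates the formulas, and Section 6 concludes.

## 2. Search Subspace and Convergence Factor

### 2.1. Subspace Choice

Fix integers $p\ge1$ and $r\ge0$. Starting from $x_0$, we consider the iteration
$$x_{k+1}=\operatorname*{argmin}_{x\in x_k+\Omega_k}f(x),\qquad \Omega_k=\mathrm{Span}\{g_k,\dots,g_{k-p+1},\,s_{k-1},\dots,s_{k-r}\},\tag{2}$$
where vectors preceding the starting point are omitted. For differentiable strongly convex $f$, (2) is equivalent to
$$s_k\in\Omega_k,\qquad g_{k+1}\perp\Omega_k.\tag{3}$$

**Situation I:** $(p,r)=(1,1)$ gives the plane of [1,2].

**Situation II:** $(p,r)=(1,2)$ gives the subspace of [3,4].

**Situation III:** $(p,r)=(2,1)$ gives the subspace of [5–7], since $\mathrm{Span}\{g_{k+1},s_k,y_k^*\}=\mathrm{Span}\{g_{k+1},s_k,g_k\}$ until the minimizer is reached.

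### 2.2. Function Class and Interpolation

**Assumption 1.** *The function $f$ is $1/\kappa$-strongly convex with $\kappa>1$, its gradient is 1-Lipschitz, and its minimum is $f(0)=0$.*

Every $L$-smooth, $\mu$-strongly convex function with $L/\mu=\kappa$ takes this form after scaling and translation. The worst-case factor of (2) is
$$R_{p,r}(\kappa)=\limsup_{k\to\infty}\Big(\sup_{n,\,f,\,x_0\ne0}f_k/f_0\Big)^{1/k}.$$

Let $\nu=1/(\kappa-1)$. For a triple $(x_i,g_i,f_i)$, put
$$v_i=x_i-g_i,\quad u_i=g_i-\nu v_i,\quad h_i=f_i-\tfrac12\|g_i\|^2-\tfrac\nu2\|v_i\|^2,\quad h_i^*=u_i^Tv_i-h_i.$$

**Lemma 1** ([17], Theorem 4; [13], Lemma 3.4). *A bounded countable family of triples containing $(0,0,0)$ consists of points, gradients and values of a function satisfying Assumption 1 if and only if, for all $i,j$,*
$$f_i\ge f_j+g_j^T(x_i-x_j)+\tfrac12\|g_i-g_j\|^2+\tfrac\nu2\|v_i-v_j\|^2.\tag{4}$$

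Expanding the squares shows that (4) is equivalent to
$$u_j^Tv_i\le h_i+h_j^*.\tag{5}$$
The inequalities involving $(0,0,0)$ say that $h_i\ge0$ and $h_i^*\ge0$.

## 3. The Worst-Case Examples and Their Properties

### 3.1. An Example in Three Variables

For $0<\rho<1$, let $\xi$ be the positive root of $\xi^2+\rho\xi=\rho+\rho^3$, namely
$$\xi=\frac{2(1+\rho^2)}{1+\sqrt{1+4\rho+4/\rho}}.$$
It increases from 0 to 1 with $\rho$. Since $(\xi-\rho)(\xi+2\rho)=\rho(1-\rho)^2$, we have
$$0<\xi-\rho\le(1-\rho)^2/3.\tag{6}$$
The formula
$$\kappa=\frac{1+\rho\xi+\rho^2}{1-\xi}\tag{7}$$
defines an increasing bijection from $\rho\in(0,1)$ to $\kappa\in(1,\infty)$. Substituting $\xi=(\kappa-1-\rho^2)/(\kappa+\rho)$ into the equation for $\xi$ gives (1), so the inverse map is $\rho_*(\kappa)$. Set
$$D=\xi(1+\rho)+\rho^2,\qquad Q=\xi^2+\rho^2+\rho^4.\tag{8}$$
For $\rho=\rho_*$, the equation for $\xi$ and (7) give
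$$Q=\xi D,\qquad(\kappa-1)(1-\xi)=D.\tag{9}$$

**Lemma 2.** *Let $\kappa>1$ and $\rho=\rho_*$. Index the unit vectors $e_k$ of $\mathbb R^3$ modulo 3, and let $\mathcal K$ be the convex cone generated by the three vectors $a_k=\xi e_k+\rho e_{k+1}+\rho^2e_{k+2}$. Then*
$$f(x)=\frac1{2\kappa}\|x\|^2+\frac{\kappa-1}{2\kappa}\,\mathrm{dist}(x,\mathcal K)^2$$
*satisfies Assumption 1. In Situation III, the run from $x_0=e_0+\rho e_1+\rho^2e_2$ has $f_k=\rho^{2k}f_0$ for all $k$.*

**Proof of Lemma 2.** The function $\frac12\mathrm{dist}(x,\mathcal K)^2$ is convex with 1-Lipschitz gradient $x-\Pi(x)$, where $\Pi$ is the projection onto $\mathcal K$. Hence Assumption 1 holds and $\nabla f(x)=x-\Pi(x)/(1+\nu)$.

We have $\|a_0\|^2=Q$ and $a_0^Ta_1=a_0^Ta_2=\rho D$. By (9), the vector
$$x_0-(1+\nu)a_0=(1-\xi)(e_0-a_0/D)$$
has inner products $0$, $(1-\xi)(\rho^2-\rho)<0$ and $0$ with $a_0$, $a_1$ and $a_2$. Therefore $\Pi(x_0)=(1+\nu)a_0$ and $g_0=(1-\xi)e_0$.

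Put $x_k=\rho^k(e_k+\rho e_{k+1}+\rho^2e_{k+2})$. Homogeneity and cyclic symmetry give $g_k=(1-\xi)\rho^ke_k$ and $f_k=\rho^{2k}f_0$. Also $s_k=-(1-\rho^3)\rho^ke_k$. Thus $s_k\in\Omega_k\subseteq\mathrm{Span}\{e_k,e_{k-1}\}$, and (3) holds. $\square$

### 3.2. Examples for an Arbitrary Number of Steps

To neutralize the stored steps, we use gradients that are linearly independent over a long period but cluster around only $p+1$ orthogonal directions.

**Lemma 3.** *Let $0<\gamma<1$. There are $2\le N\le p+r+2$ and $N$-periodic sequences $G_k,S_k\in\mathbb R^N$, $k\in\mathbb Z$, with the following properties, where $\bar S$ is the mean of $S_k$.*

1. *$S_k\in\mathrm{Span}\{G_k,S_{k-1},\dots,S_{k-r}\}$, and $G_{k+1}$ is orthogonal to $G_k,\dots,G_{k-p+1}$ and to $S_k,\dots,S_{k-r}$. If $r<p$, then $S_k$ is parallel to $G_k$.*
2. *$G_k^T\bar S=-1$ and $\|\bar S\|^2\le p+1$.*
3. *For $1\le i<N$,*
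$$d_{k,i}:=-i-G_k^T(S_k+\dots+S_{k+i-1})>\tfrac\gamma2\|G_{k+i}-G_k\|^2.$$

**Proof of Lemma 3.** Let $N=(p+1)m$ be the least multiple of $p+1$ with $N\ge r+2$. We specify a basis $G_0,\dots,G_{N-1}$ by its Gram matrix $\Gamma$. Vectors in different residue classes modulo $p+1$ are orthogonal. The block of each class is $\mathbf 1\mathbf 1^T+\varepsilon Y$, where $Y\succ0$ may depend on the class and stays bounded as $\varepsilon\downarrow0$. Then $\frac12\|G_i-G_j\|^2\le1+O(\varepsilon)$.

Let $G_k^*$ be the dual basis, and extend both bases periodically. Then
$$G_k=\sum_{j=k-N+p+1}^{k}(G_k^TG_j)\,G_j^*.\tag{10}$$

In both cases below, $\bar S=-\sum_{j=0}^{N-1}G_j^*$. Hence $G_k^T\bar S=-1$ and $\|\bar S\|^2=\mathbf 1^T\Gamma^{-1}\mathbf 1$. By the Sherman–Morrison formula, each block contributes less than 1, which proves property 2.

For property 1, it suffices to check that
$$G_k\in\mathrm{Span}\{S_k,\dots,S_{k-r}\}\quad\text{and}\quad G_{k+1}\perp S_k,\dots,S_{k-r}.\tag{11}$$
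Indeed, $G_k$ is then orthogonal to $S_{k-1},\dots,S_{k-r}$, so its coefficient on $S_k$ is nonzero.

**Case I:** $p+1$ does not divide $r+1$. Then $r+2\le N\le r+p+1$. Take $Y=I$ and $S_k=-NG_k^*$. Duality and (10) give (11). Moreover $d_{k,i}=N-i\ge1$, so property 3 holds for small $\varepsilon$. If $r<p$, this case applies with $N=p+1$, the basis is orthogonal, and $S_k$ is parallel to $G_k$.

**Case II:** $p+1$ divides $r+1$. Then $N=r+p+2\ge4$ and $m\ge2$. For small $\eta>0$, define
$$t_j=\begin{cases}-1+\eta(m-1)j,&0\le j\le p,\\ 1-\eta j,&p<j<N,\end{cases}$$
and extend this to $\mathbb Z$ by $t_{j+N}=t_j/(1+\varepsilon)$. The sum of $t_j$ over a residue class in $\{0,\dots,N-1\}$ is the same for every class. Each ratio $t_{j+1}/t_j$ either lies in $(0,1)$ or equals $-1+O(\eta+\varepsilon)$. Put
$$\varphi_j=\frac{t_j-t_{j+1}}N\ne0,\qquad S_k=-t_k\Big(\frac{G_k^*}{\varphi_k}-\frac{G_{k-1}^*}{\varphi_{k-1}}\Big).$$
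This sequence is $N$-periodic and has the stated mean. We have $d_{k,i}=N-i$ for $2\le i<N$, and
$$d_{k,1}=\frac N{1-t_{k+1}/t_k}-1\ge1-O(\eta+\varepsilon).$$
So property 3 holds if first $\eta$ and then $\varepsilon$ are small.

The span of $S_{k-r},\dots,S_k$ consists of the vectors $\sum_{j=k-r-1}^kc_jG_j^*$ with $\sum c_j\varphi_j=0$. It is orthogonal to $G_{k+1}$ because $r+2<N$. By (10), it contains $G_k$ for every $k$ provided that
$$\sum_{j=0}^{N-1}\Gamma_{kj}\varphi_j+\varepsilon\sum_{j=k+1}^{N-1}\Gamma_{kj}\varphi_j=0,\qquad0\le k<N.$$
Restrict all indices, and the vector $\varphi$, to one class. After division by $\varepsilon$, these equations read
$$(Y\varphi)_k+\varepsilon\sum_{j>k}Y_{kj}\varphi_j=b_k,\qquad b_k:=-\frac1\varepsilon\sum_j\varphi_j-\sum_{j>k}\varphi_j.\tag{12}$$
Since the class sums of $t$ agree, $\varepsilon^{-1}\sum_j\varphi_j$ equals $t_0/(N(1+\varepsilon))$ for the class of $N-1$, and 0 for the others. Thus (12) is a linear system for the symmetric matrix $Y$ whose data are continuous at $\varepsilon=0$.

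At $\varepsilon=0$, the system is $Y\varphi=b$, which has full row rank. There $\sum_j\varphi_j=0$, so $\varphi^Tb=\frac12\|\varphi\|^2>0$. Hence
$$Y=I-\frac{\varphi\varphi^T}{\|\varphi\|^2}+\frac{bb^T}{\varphi^Tb}$$
is a positive definite solution. By full row rank, (12) has a nearby positive definite solution for small $\varepsilon$. This proves (11). $\square$

**Lemma 4.** *Fix $p$, $r$ and $0<\gamma<1$. For all sufficiently large $\kappa$, there are a function of at most $p+r+2$ variables satisfying Assumption 1 and a run of (2) such that*
$$\frac{f_{k+1}}{f_k}\ge\Big(1-\frac{p+1}{\gamma^2(\kappa-1)}\Big)^2\qquad\text{for all }k\ge r.$$

**Proof of Lemma 4.** Take the sequences of Lemma 3, and put $\theta=\nu\|\bar S\|^2/\gamma^2$ and $\rho=1-\theta$. All $O(\cdot)$ terms in $\theta$ refer to $\kappa\to\infty$. Define the periodic vectors
$$\tilde x_k=-\sum_{j\ge0}\rho^jS_{k+j}=-\frac{\bar S}\theta+O(1),\qquad\tilde g_k=\frac{\gamma\,G_k}{\theta\,G_k^T\tilde x_k}=\gamma G_k+O(\theta).$$
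For $k\ge0$, prescribe
$$x_k=\rho^k\tilde x_k,\qquad g_k=\rho^k\tilde g_k,\qquad f_k=\tfrac12g_k^Tx_k=\frac\gamma{2\theta}\rho^{2k}.$$
Then $s_k=\rho^kS_k$.

We first verify (5). Write $u_k=\rho^k\tilde u_k$ and $v_k=\rho^k\tilde v_k$. Then $h_k=h_k^*=\frac12\rho^{2k}w_k$, where
$$w_k=\tilde u_k^T\tilde v_k=(\gamma-\gamma^2)/\theta+O(1)>0.$$
By the arithmetic–geometric mean inequality, it suffices to show that $\tilde u_k^T\tilde v_j\le\sqrt{w_jw_k}$. Equality holds if $j\equiv k\pmod N$, so let $j=k+i$ with $1\le i<N$. We have $\tilde x_{l+1}-\tilde x_l=S_l-\bar S+O(\theta)$ and $\tilde g_j^T\tilde x_j=\tilde g_k^T\tilde x_k$. Therefore
$$\begin{aligned}\frac{w_j+w_k}2-\tilde u_k^T\tilde v_j&=-\tilde g_k^T(\tilde x_j-\tilde x_k)-\tfrac12\|\tilde g_j-\tilde g_k\|^2-\tfrac\nu2\|\tilde v_j-\tilde v_k\|^2\\&=\gamma\big(d_{k,i}-\tfrac\gamma2\|G_j-G_k\|^2\big)+O(\theta).\end{aligned}$$
The leading term is a positive constant by property 3. Since $w_j-w_k=O(1)$ and both numbers are of order $1/\theta$, we also have $\frac12(w_j+w_k)-\sqrt{w_jw_k}=O(\theta)$. Hence (5) holds for large $\kappa$.

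If $r<p$, property 1 gives (3) for the run started at $x_0$, and Lemma 1 supplies the function.

If $r\ge p$, we must first load the memory. Since $G_k^TS_k=-1-d_{k,1}\ne0$, property 1 shows that $S_{-1},\dots,S_{-r}$ are linearly independent. Let $q_1,\dots,q_r$ be their Gram–Schmidt orthonormalization, in this order. Fix $\omega\in(1/\kappa,1)$, and for $j=1,\dots,r$ successively add the triple
$$x_{-j}=x_{-j+1}+\ell_jq_j,\qquad g_{-j}=\omega\ell_jq_j,\qquad f_{-j}=\tfrac12\omega\ell_j^2.$$
As $\ell_j\to\infty$, both $h_{-j}$ and $h_{-j}^*$ equal
$$\tfrac12(1-\omega)\big(\omega-\nu(1-\omega)\big)\ell_j^2+O(\ell_j),$$
and the leading coefficient is positive. For a pair consisting of the new triple and an existing one, the left side of (5) is $O(\ell_j)$ uniformly, because the existing family is bounded. So (5) persists for large $\ell_j$, and Lemma 1 supplies a function.

It remains to check (3) for the run started at $x_{-r}$. At index $-j$, we have $s_{-j}\in\Omega_{-j}\subseteq\mathrm{Span}\{q_j,\dots,q_r\}$, and this span is orthogonal to $g_{-j+1}$. At an index $k\ge0$, the stored steps have the same span as $S_{k-1},\dots,S_{k-r}$. Every stored gradient of negative index is parallel to a stored step, since $r\ge p$. Property 1 now gives (3).

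After renumbering, $f_{k+1}/f_k=\rho^2$ for $k\ge r$, and property 2 gives the stated bound. $\square$

## 4. Convergence Analysis

The next lemma reduces an upper bound in Situation III to four scalar conditions. Given $\rho,\xi\in(0,1)$, $m_1>0$ and $m_2\ge0$, define $D,Q$ by (8) and put
$$\tau=m_1+m_2,\qquad\psi=(\kappa-1)(1-\xi),\qquad\chi=\psi-\xi,$$
$$\alpha=m_1\rho^2+m_2\rho,\qquad\beta=m_1\xi+m_2\rho,$$
$$\begin{aligned}\delta_0&=\rho^4-\alpha^2-(\beta-\rho^2)^2-m_2^2(\rho^4+\chi^2)-2m_2\rho\chi(1-m_1\rho),\\ \delta_1&=m_2\big[\rho(\beta-\rho\alpha)+\chi(\beta+m_1\rho+m_2\rho^2-2\rho^2)\big].\end{aligned}$$

**Lemma 5.** *Suppose that*

- *(a) $m_1/\rho+m_2\rho^2\le1$ and $m_1\rho+m_2/\rho^2\le1$;*
- *(b) $2(\xi+\rho^2+\rho^4)-\tau\rho\,[(1+\rho)(1+\xi)+2\rho^2]=\psi(1-\tau\rho)$;*
- *(c) $Q-\tau\rho D=\psi(\xi-\tau\rho)$;*
- *(d) $\delta_0>2|\delta_1|$.*

*Then, under Assumption 1, every run in Situation III satisfies $f_k\le c\rho^{2k}f_0$, where $c$ depends only on $\kappa,\rho,\xi,m_1,m_2$.*

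**Proof of Lemma 5.** We begin with two polynomial identities. For $|z|=1$, let $T_j=z^j+z^{-j}$ and
$$M=1-m_1z-m_2z^{-2},\qquad W=2\operatorname{Re}M=2-m_1T_1-m_2T_2,$$
$$V=\xi+\rho z+\rho^2z^2,\qquad E=-m_2\rho^2z-\alpha+\beta z^{-1}-m_2\chi z^{-2}.$$
Adding the inequalities in (a) gives $\tau<1$, so $0<W<4$. Define
$$A=\big[WV+(1-z^3)E\big]/\psi,\qquad B=A-M.$$
The coefficients of $z^4,z^3,z^{-1},z^{-2}$ in $B$ cancel, so $B=b_0+b_1z+b_2z^2$. Reducing modulo $z^3-1$ gives
$$\psi b_0=2\xi-\tau\rho(1+\rho)-\psi,\quad\psi b_1=2\rho-\tau(\xi+\rho^2)+\tau\psi,\quad\psi b_2=2\rho^2-\tau(\xi+\rho).$$
Thus (b) says that $B(\rho)=0$. It can also be written as
$$2(Q-\tau\rho D)+(1-\xi)\psi b_0=\psi(\xi-\tau\rho).$$
Together with (c) and $1-\xi=\nu\psi$, this yields
$$Q-\tau\rho D=-\nu\psi^2b_0.\tag{13}$$

Next,
$$\begin{aligned}|E|^2={}&\alpha^2+\beta^2+m_2^2(\rho^4+\chi^2)+(m_2\rho^2\alpha-\alpha\beta-m_2\chi\beta)T_1\\&+m_2(\chi\alpha-\rho^2\beta)T_2+m_2^2\rho^2\chi T_3.\end{aligned}$$
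Put $\delta=\delta_0+\delta_1T_1$ and $Z=\rho^2\beta-m_2\rho\chi-m_2\rho^2\chi T_1$. Comparing coefficients, with $T_1^2=T_2+2$ and $T_1T_2=T_3+T_1$, gives $|E|^2+\delta=WZ$. Consequently,
$$\psi^2|A|^2+|1-z^3|^2\delta=WP,\tag{14}$$
where
$$P=W|V|^2+2\operatorname{Re}\big(\bar V(1-z^3)E\big)+|1-z^3|^2Z.$$

If $m_2>0$, the left side of (14) has trigonometric degree at most 4 and $W$ has degree 2. If $m_2=0$, the left side has degree at most 3 and $W$ has degree 1. In both cases $P$ has degree at most 2, so its constant term is its mean over the cube roots of unity. At those roots, $P=(2-\tau T_1)(Q+\rho DT_1)$. By (13), the constant term of $P$ is therefore
$$2(Q-\tau\rho D)=-2\nu\psi^2b_0.\tag{15}$$

Now fix a run and an index $K\ge1$. Assign the triple $(0,0,0)$ to all indices outside $[0,K]$, so that (5) holds for all integers $i,j$. Let $\hat g(z)=\sum_k\rho^{-k}g_kz^k$, and define $\hat x,\hat u,\hat v$ likewise. Write $\int$ for the mean over the unit circle and $H$ for the conjugate transpose. By (5),
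$$\int z^j\hat u^H\hat v=\sum_k\rho^{j-2k}u_k^Tv_{k-j}\le\rho^{-j}\sum_k\rho^{-2k}h_k+\rho^j\sum_k\rho^{-2k}h_k^*,$$
with equality for $j=0$. Taking $j=0,1,-2$, and using (a) and $h_k,h_k^*\ge0$, we get
$$\int\Big[\operatorname{Re}(M\hat g^H\hat v)-\tfrac\nu2W\|\hat v\|^2\Big]\ge0.\tag{16}$$

By (3), $g_k^Tg_{k-j}=0$ and $g_k^Tx_{k-j}=g_k^Tx_k$ for $j=1,2$ and $k\ge j$. The first relation gives
$$\int z^j\|\hat g\|^2=0,\qquad j=\pm1,\pm2.\tag{17}$$
The second relation, together with $\hat x=\hat v+\hat g$, (17) and $B(\rho)=0$, gives
$$\int\Big[\operatorname{Re}(B\hat g^H\hat v)+b_0\|\hat g\|^2\Big]=\sum_{k=0}^K\rho^{-2k}\sum_{j=0}^2b_j\rho^jg_k^Tx_{k-j}=-\Delta,\tag{18}$$
where $\Delta=b_2g_1^Tx_1-b_0g_0^Tx_0$.

Add (16) and (18), and maximize the integrand over $\hat v$ at each $z$. Using (14), (15) and (17), we obtain
$$-\Delta\le\int\Big(\frac{|A|^2}{2\nu W}+b_0\Big)\|\hat g\|^2=-\int\frac{\delta}{2\nu\psi^2W}\,\|(1-z^3)\hat g\|^2.$$
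The coefficient of $z^{K+3}$ in $(1-z^3)\hat g$ is $-\rho^{-K}g_K$. Parseval's identity and (d) then give
$$\rho^{-2K}\|g_K\|^2\le\frac{8\nu\psi^2\Delta}{\delta_0-2|\delta_1|}.$$
Finally, Assumption 1 implies $f_K\le\frac\kappa2\|g_K\|^2$ and $|g_k^Tx_k|\le2\sqrt\kappa f_k\le2\sqrt\kappa f_0$. The claim follows. $\square$

**Theorem 1.** *Consider Situation III under Assumption 1. Let $\rho_*$ be the positive root of (1), and let $\rho_+$ be the positive root of $\rho^2+(\kappa+1)\rho=\kappa-1$. For every $\kappa>1$,*
$$\rho_*^2\le R_{2,1}(\kappa)\le\rho_+^2<\Big(\frac{\kappa-1}{\kappa+1}\Big)^2.$$
*If $\kappa\ge28$, then $R_{2,1}(\kappa)=\rho_*^2$. More precisely, for such $\kappa$ there is $c(\kappa)$ such that, for all $n\ge3$ and $k\ge0$,*
$$\rho_*^{2k}\le\sup_{f,\,x_0\ne0}f_k/f_0\le c(\kappa)\rho_*^{2k}.$$

**Proof of Theorem 1.** The lower bounds follow from Lemma 2, after adding half the squared norm of any further variables. For the upper bounds we apply Lemma 5 twice.

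**Case I:** $\kappa>1$ and $\rho=\rho_+$. Here
$$\kappa=\frac{1+\rho+\rho^2}{1-\rho}>\frac{1+\rho}{1-\rho},$$
so $\rho<\frac{\kappa-1}{\kappa+1}$. Take $\xi=m_1=\rho$ and $m_2=0$. Then $\psi=\rho(2+\rho)$ and (a) is immediate. Both sides of (b) equal $\rho(2+\rho)(1-\rho^2)$, and both sides of (c) equal $\rho^2(2+\rho)(1-\rho)$. Also $\delta_0=\rho^4-\rho^6>0$ and $\delta_1=0$, which gives (d).

**Case II:** $\kappa\ge28$ and $\rho=\rho_*$. By (6), the right side of (7) is less than 28 at $\rho=0.9$. Hence $\theta:=1-\rho\le0.1$. Take $\xi$ as in Section 3.1, and set
$$\sigma=1+\rho+\rho^2,\qquad m_2=\frac{\xi-\rho^3}{\rho\sigma^2},\qquad m_1=\rho-m_2\rho^3.$$
By (9), $\psi=D$ and $Q=\xi D$, so (c) holds. Condition (b) reduces to $\tau\rho\sigma=\xi(1-\rho)+\rho^2+2\rho^4$, which holds because $\tau=\rho+m_2(1-\rho)\sigma$.

By (6), $0<\xi-\rho^3\le2\rho\theta$. Since $\sigma\ge2.71$, we get $0<m_2\le0.28\theta$, and so $m_1>0$. Moreover,
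$$m_1/\rho+m_2\rho^2=1,\qquad m_1\rho+m_2/\rho^2\le\rho^2+0.35\theta<1,$$
which proves (a).

For (d), we have $0<\chi=\rho(\xi+\rho)<2$ and
$$\begin{aligned}0\le\alpha-\rho^3&=m_2\rho(1-\rho^4)\le1.12\theta^2,\\ 0\le\beta-\rho^2&=\rho(\xi-\rho)+m_2\rho(1-\rho^2\xi)\le1.2\theta^2,\\ 0\le1-m_1\rho&=1-\rho^2+m_2\rho^4\le2.28\theta.\end{aligned}$$
It follows that $\rho^4-\alpha^2\ge(\rho^2+\rho^3)(\rho^2-1.12\theta)\theta\ge1.07\theta$, and hence
$$\delta_0\ge1.07\theta-(0.015+0.392+2.554)\theta^2\ge1.07\theta-3\theta^2.$$
Furthermore, $0\le\beta-\rho\alpha\le2.12\theta$ and
$$0\le\beta+m_1\rho+m_2\rho^2-2\rho^2=(\beta-\rho^2)+m_2\rho^2(1-\rho^2)\le1.76\theta^2.$$
These give $0\le\delta_1\le0.7\theta^2$. Therefore $\delta_0-2|\delta_1|\ge1.07\theta-4.4\theta^2>0$. $\square$

**Theorem 2.** *For fixed $p\ge1$ and $r\ge0$, the iteration (2) under Assumption 1 satisfies*
$$\lim_{\kappa\to\infty}\kappa\big(1-R_{p,r}(\kappa)\big)=2p+2.$$
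*In particular, the limit is 4 in Situations I and II, and 6 in Situation III.*

**Proof of Theorem 2.** Lemma 4, with $\gamma\uparrow1$, shows that the upper limit is at most $2p+2$.

For the converse, (3), (4) and strong convexity give
$$f_k-f_{k+1}\ge\tfrac12\big(\|g_k\|^2+\|g_{k+1}\|^2\big),\qquad f_k-f_{k+1}\ge\frac{\|s_k\|^2}{2\kappa}.\tag{19}$$
Let $\bar x$ be the mean of $x_k,\dots,x_{k+p}$, and let $\Delta_k=f_k-f_{k+p}$. For $k\le j\le k+p$, (19) yields
$$\|g_j\|\le\sqrt{2\Delta_k},\qquad\|x_j-\bar x\|\le\sqrt{2p\kappa\Delta_k}.$$
Average the strong convexity inequalities $f_j\le g_j^Tx_j-\|x_j\|^2/(2\kappa)$ over these $j$. The gradients $g_k,\dots,g_{k+p}$ are pairwise orthogonal by (3), so
$$\begin{aligned}f_{k+p}&\le\frac1{p+1}\sum_{j=k}^{k+p}g_j^T\bar x-\frac{\|\bar x\|^2}{2\kappa}+2\sqrt{p\kappa}\,\Delta_k\\&\le\frac\kappa{2(p+1)^2}\sum_{j=k}^{k+p}\|g_j\|^2+2\sqrt{p\kappa}\,\Delta_k.\end{aligned}$$
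Sum over $k>l$. We have $\sum_{j>l}\|g_j\|^2\le f_l$ by (19), and $\sum_{k>l}\Delta_k\le pf_l$. Adding the terms $f_l,\dots,f_{l+p}$ gives
$$F_l:=\sum_{k\ge l}f_k\le\Lambda f_l,\qquad\Lambda=\frac\kappa{2p+2}+2p\sqrt{p\kappa}+p+1.$$
Hence $F_{l+1}=F_l-f_l\le(1-1/\Lambda)F_l$, and so $f_k\le\Lambda(1-1/\Lambda)^kf_0$. Thus $R_{p,r}(\kappa)\le1-1/\Lambda$, and $\kappa/\Lambda\to2p+2$. $\square$

## 5. Numerical Values

Table 1 lists the condition number at which each factor equals $\rho^2$. The entries are evaluations of the closed formulas above.

**Table 1.** Condition numbers corresponding to a given factor $\rho^2$.

| $\rho$ | Steepest descent [10] | Situation III, bound $\rho_+$ | Situation III, exact |
|---|---|---|---|
| 0.95 | 39 | 57.050 | 57.067 |
| 0.99 | 199 | 297.010 | 297.013 |

Both $\rho_*$ and $\rho_+$ equal $1-3/(\kappa+3)+O(\kappa^{-3})$, so the quadratic formula is an accurate substitute for the quintic.

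## 6. Conclusions and Prospect

With a perfect model, the subspace $\mathrm{Span}\{g_{k+1},s_k,y_k^*\}$ has worst-case factor exactly $\rho_*^2$ on smooth strongly convex functions with $\kappa\ge28$. As $\kappa\to\infty$, it needs two thirds as many iterations per digit in the worst case as the subspaces of SMCG_Conic and SMCG_NLS. This supports the choice of third direction in [7]. No fixed number of additional steps improves the leading constant, whereas each additional gradient raises it by 2.

The exact factor for $\kappa$ below the range of Theorem 1 remains open. The lower bounds also rely on greedy steps: the gradient evaluation points of Nesterov's method move within the same subspace and converge at an accelerated rate. An improvement beyond $\rho_*^2$ on this subspace must therefore come from steps that do not minimize $f$ on it.
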